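\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb R}
\def\HH{\mathbb H}
\def\S{\mathcal S}
\def\E{\mathcal E}
\def\U{\mathcal U}
\def\ve{\varepsilon}
\def\vp{\varphi}
\def\br{\bar\rho}
\def\bfn{{\bf n}}
\def\bft{{\bf t}}
\def\bfx{{\bf x}}
\def\bfq{{\bf q}}
\def\uu{\underline u}
\def\qed{\hfill$\Box$\medskip}

\begin{document}

\title{\bf A Sharp Threshold for Plant Stems\\ Competing at the Edge of a Sparse Stand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study planar stems of fixed length and thickness which compete for sunlight, when the density of their roots is not uniform. Bressan, Galtung, Reigstad and Ridder left open the existence and uniqueness of equilibria in this setting. They conjectured that stems at the sunny edge of a stand are almost fully lit and almost perpendicular to the rays. We prove that there is exactly one equilibrium if the density is Lipschitz, sufficiently small, and has slope at most an explicit critical value. Uniqueness holds even if plants with the same root may take different shapes. The equilibrium stems do not cross, and they behave as conjectured at an edge. The critical value is optimal: if the density rises from the edge with a larger slope, then no equilibrium has the conjectured form, whether or not the density is small. For sparse stands this decides the conjecture for every width of the transition zone.
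\end{abstract}

\section{Introduction}

Competition for light among a continuum of plant stems was modeled in \cite{BGRR}. Each stem chooses its shape so as to collect as much sunlight as possible, and the available light is determined by the shade of all the stems. For a small uniform density of roots, \cite{BGRR} proves that there is a unique equilibrium in which all stems are translates of one curve. In that case the light depends only on the height, and the problem reduces to ODEs.

Section~8 of \cite{BGRR} formulates the problem for a general root density $\br(\xi)$, with stems of fixed length $\ell$ and thickness $\kappa$, and leaves existence and uniqueness open. It also contains a conjecture for a stand occupying a half line, whose density rises linearly over a zone of width $b$. The plants near the sunny edge have almost no competitors between them and the sun. They are therefore expected to grow like isolated plants, almost perpendicularly to the rays.

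In this paper we solve the non-uniform problem for small Lipschitz densities, up to a critical slope. We also show that the conjecture depends on $b$. Let $\theta_0$ be the angle between the rays and the vertical, let $\rho_0$ be the density inside the stand, and set
\begin{equation}\label{bstar}
b^*=\nu^2\,\frac{\kappa(1-e^{-\kappa})}{1-(1+\kappa)e^{-\kappa}}\cdot\frac{\rho_0\,\ell^2}{\sin^2\theta_0}\,,
\end{equation}
where $\nu=1.3069\ldots$ is the maximum point of $t\mapsto e^{-t^2/2}\int_0^te^{r^2/2}dr$. If $b<b^*$, the conjecture is false. If $b\ge b^*$ and $\rho_0\ell$ is sufficiently small, it is true.

The following formal argument explains the threshold. The incentive of a stem to rise depends on the gradient of the light, and hence on how close its neighbors are. If $s$ is arc length and $u(s,\xi)\,d\xi$ is the spacing between neighboring stems, then to leading order an optimal stem has curvature $K\br/u$, where $K$ depends only on $\kappa$. As the root $\xi$ varies, the stems thus move by an inverse curvature flow (see \cite{HI} for this type of flow). The spacing satisfies
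\begin{equation}\label{formal}
u_{ss}=\big(K\br/u\big)_\xi\,,\qquad u(0,\xi)=\sin\theta_0,\qquad u_s(\ell,\xi)=0 .
\end{equation}
This equation is parabolic in the direction of \emph{decreasing} $\xi$. Shade travels from the edge into the stand, while the pressure to grow upright travels from the interior to the edge. Where $\br'$ is constant, the stationary solutions of (\ref{formal}) satisfy $uu_{ss}=K\br'$. This is the stationary equation of Kawarada's quenching problem \cite{K,AW}, which is solvable only below a critical value of the parameter. Beyond that value the stems crowd together near the edge, and even the outermost ones must rise to avoid being overtopped. All proofs below concern the full model, in which (\ref{formal}) is coupled to a transport equation running in the opposite direction.

Games for tree height and crown shape in a horizontally uniform forest go back to \cite{ICL}. The sunlight functional used here comes from \cite{BS}. Later work on this functional, such as \cite{BG,BVZ}, optimizes a single plant. We know of no published result on the non-uniform problem of \cite{BGRR}. Along each ray the plants are rewarded according to their rank, and our uniqueness proof starts from the monotonicity method of Lasry and Lions \cite{LL}, which was applied to rank-based games with diffusion in \cite{BZ,BCZ}. Here there is no diffusion, and the shade cast by a stem is not proportional to the fraction of light it captures. The monotonicity inequality therefore has error terms, which we absorb by a quantitative optimality estimate.

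Section~2 describes the model and states the results. In Section~3 we solve a system of necessary conditions, and in Section~4 we show that the resulting stems are globally optimal. Uniqueness is proved in Section~5. Section~6, which is independent of Sections 3--5, treats slopes above the threshold. Some open questions are collected in Section~7.

\section{Competition with a non-uniform density of roots}

\subsection{The model}

Fix $\theta_0\in\,]0,\pi/2[$ and $\ell,\kappa>0$. The plants grow in the half plane $\HH=\{(x,y):y\ge0\}$, and $\bfn=(-\sin\theta_0,\cos\theta_0)$ points toward the sun. A \emph{stem} with root $\xi\in\R$ is a curve
\[
\gamma(s)=(\xi,0)+\int_0^s(\cos\theta,\sin\theta)\,ds',\qquad s\in[0,\ell],
\]
where $\theta:[0,\ell]\to[0,\pi]$ is measurable. We write $\vp=\theta-\theta_0$, so that $\vp=0$ when the stem is perpendicular to the rays. Given a light intensity $I$, the stem collects
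\begin{equation}\label{payoff}
\S(\gamma;I)=\int_0^\ell I(\gamma(s))\,G(\vp(s))\,ds,\qquad
G(\vp)=|\cos\vp|\,\big(1-e^{-\kappa/|\cos\vp|}\big),
\end{equation}
with $G(\pi/2)=0$. This is the payoff of Model~1 in \cite{BGRR}.\footnote{Section numbers refer to the arXiv version of \cite{BGRR}. Its Section~8 writes $G/\sin\theta$ in place of $G$. That is the integrand with respect to height, and integrating it in arc length would make the payoff unbounded. We use the arc-length formula of its Section~2.}

Let $\br\in{\bf L}^\infty(\R)$ be nonnegative. A \emph{population} is a Borel measure $\Pi$ on the set of stems $(\xi,\theta)\in\R\times{\bf L}^1$, whose marginal in $\xi$ is $\br(\xi)\,d\xi$. Its leaves are distributed according to the measure $\mu=\kappa\int\!\int_0^\ell\delta_{\gamma(s)}\,ds\,d\Pi(\gamma)$. When $\mu$ has a density $\rho$, the light intensity is
\begin{equation}\label{light}
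I=e^{-M},\qquad M(\bfx)=\int_0^\infty\rho(\bfx+t\bfn)\,dt .
\end{equation}
We call $M$ the optical depth. Changing $\rho$ on a null set changes $I$ on a null set of rays. Since $G\le|\cos\vp|$, by the area formula this does not affect the payoff of any stem.

\begin{definition}\label{d:eq}
A population $\Pi$ is a {\bf competitive equilibrium} if $\mu$ has a density and, with $I$ given by (\ref{light}), $\Pi$-almost every stem maximizes $\S(\cdot\,;I)$ among all stems with the same root.
\end{definition}

The equilibria of \cite{BGRR} are those with a single stem $\gamma(\cdot,\xi)$ for each root. Definition~\ref{d:eq} also allows mixtures of shapes, and stems which cross.

\subsection{Main results}

Define
\[
\lambda=G(0)=1-e^{-\kappa},\qquad \beta=-G''(0)=\lambda-\kappa e^{-\kappa}>0,\qquad K=\frac{\kappa\lambda}{\beta}.
\]
The function $G$ is Lipschitz, and for some $c>0$ one has
\begin{equation}\label{Gquad}
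\lambda-G(\vp)\ge c\,\vp^2\qquad\hbox{for all }\vp\in[-\theta_0,\pi-\theta_0].
\end{equation}
In particular, the best payoff of an isolated plant is $\lambda\ell$.

The function $\mathcal D(t)=e^{-t^2/2}\int_0^te^{r^2/2}dr$ vanishes at $0$ and at $+\infty$, and $\mathcal D'=1-t\mathcal D$. At a positive critical point, $\mathcal D''=-\mathcal D<0$. Hence there is exactly one such point $\nu$, and $\nu\mathcal D(\nu)=1$. The critical slope is
\begin{equation}\label{sstar}
\sigma^*=\frac{\sin^2\theta_0}{\nu^2K}\,.
\end{equation}

\begin{theorem}\label{t:1}
Given $\theta_0,\kappa$ and $\Lambda\ge\sigma^*$, there are constants $\ve_0,c,C>0$ with the following property. Let $\br:\R\to\R$ be Lipschitz continuous, with
\begin{equation}\label{hyp}
0\le\ell\,\br\le\ve_0,\qquad -\Lambda\le\ell^2\,\br'\le\sigma^*\quad a.e.
\end{equation}
Then there is exactly one competitive equilibrium. It has a single stem $\gamma^*(\cdot,\xi)$ for each root. Its angle $\theta^*$ and light intensity $I^*$ satisfy the following.
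\begin{itemize}
\item[(i)] The map $\gamma^*$ is bi-Lipschitz from $[0,\ell]\times\R$ onto its image. In particular, the stems are disjoint.
\item[(ii)] One has $\theta_0\le\theta^*<\pi/2$, $\ \theta^*(\ell,\xi)=\theta_0$, and $c\,\br(\xi)\le-\partial_s\theta^*(s,\xi)\le C\br(\xi)$ a.e.
\item[(iii)] The function $I^*$ is Lipschitz and equals $1$ at every tip. Moreover, $1-I^*(\gamma^*(s,\xi))\le C\int_{-\infty}^\xi\br$.
\item[(iv)] If $\br(\xi)\to\rho_0$ as $\xi\to+\infty$, then $\theta^*(\cdot,\xi)$ converges uniformly to the common shape of the stems in the equilibrium with constant density $\rho_0$.
\end{itemize}
\end{theorem}

For constant $\br$, the theorem shows that the symmetry assumed in \cite{BGRR} is automatic at small density. The next result requires no smallness and no regularity.

\begin{theorem}\label{t:2}
Let $0\le\br\in{\bf L}^\infty(\R)$. Assume that, for some $\sigma>\sigma^*$, one has $\ell^2\br(\xi)\ge\sigma\xi$ for all small $\xi>0$. Then for every competitive equilibrium there is $c>0$ such that every stem with root $|\xi|\le c$ satisfies $\S(\gamma;I)\le\lambda\ell-c$.
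\end{theorem}

The conjecture in \cite{BGRR} concerns the density
\begin{equation}\label{ramp}
\br(\xi)=\rho_0\,\min\{\xi_+/b,\ 1\},
\end{equation}
with $\rho_0=1$. It is expressed by a figure and its caption, which we formalize as follows. An equilibrium has the \emph{conjectured form} if
\begin{itemize}
\item[(C1)] it has one stem for each root, the stems are disjoint, and $\theta_0\le\theta\le\pi/2$;
\item[(C2)] as $\xi\to0+$, one has $\theta(\cdot,\xi)\to\theta_0$ and $I(\gamma(\cdot,\xi))\to1$ in ${\bf L}^1([0,\ell])$.
\end{itemize}
Property (C2) alone implies that the payoff tends to $\lambda\ell$. Since $b^*=\rho_0\ell^2/\sigma^*$, the two theorems (with $\Lambda=\sigma^*$) give

\begin{corollary}
Let $\br$ be given by (\ref{ramp}). If $b<b^*$, no equilibrium has the conjectured form. If $b\ge b^*$ and $\rho_0\ell\le\ve_0$, there is a unique equilibrium, and it has the conjectured form.
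\end{corollary}

For example, if $\theta_0=\pi/4$ and $\kappa=1$, then $b^*\approx8.17\,\rho_0\ell^2$.

\subsection{The critical profile}

Dividing all lengths by $\ell$ replaces $\br(\xi)$ with $\ell\br(\ell\xi)$. From now on we thus take $\ell=1$. We use the coordinates
\[
z=x\cos\theta_0+y\sin\theta_0,\qquad w=-x\sin\theta_0+y\cos\theta_0 .
\]
In these coordinates the rays are the lines $z=$ const., $\bfn=(0,1)$, and the root $\xi$ lies at $(\xi\cos\theta_0,-\xi\sin\theta_0)$. The tangent and normal to a stem are $\bft(\vp)=(\cos\vp,\sin\vp)$ and $\bft^\perp(\vp)=(-\sin\vp,\cos\vp)$. Every light intensity is nondecreasing in $w$.

The constant $\sigma^*$ enters both proofs through the following lemma, which describes the critical solution of the stationary quenching problem.

\begin{lemma}\label{l:f}
Let $a=K\sigma^*$. There are smooth functions $f>0$ and $\psi$ on $[0,1]$ such that
\[
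f''=\frac af,\quad f(0)=\sin\theta_0,\quad f'(1)=0,\qquad\quad
\psi''=-\frac{a\psi}{f^2},\quad\psi(0)=\psi'(1)=0 .
\]
Moreover, $f'<0<\psi'$ on $[0,1[$.
\end{lemma}

{\bf Proof.} For $t\in[0,\nu]$ set $f=e^{(t^2-\nu^2)/2}\sin\theta_0$ and $s=1-f\,\mathcal D(t)/\sqrt a$. Then $ds/dt=-f/\sqrt a$. Since $\sqrt a=\sin\theta_0/\nu$, the variable $s$ decreases from $1$ to $0$. As a function of $s$, $f$ satisfies $f'=-\sqrt a\,t$ and $f''=a/f$. The function $\psi=f+(1-s)f'=f\,(1-t\mathcal D(t))$ vanishes at $s=0$, and $\psi'=(1-s)a/f$. One more differentiation gives $\psi''=-a\psi/f^2$.
\qed

\section{A forward-backward system for the stems}

In Sections 3--5 we assume (\ref{hyp}), and write $\ve$ for $\ve_0$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\theta_0,\kappa,\Lambda$. The number $\ve$ is chosen last.

We seek four functions $P,M,u,V$ of $(s,\xi)$. Here $M$ will be the optical depth at $\gamma(s,\xi)$, $P$ will be the component along $\bfn$ of the adjoint vector, and $\gamma_\xi$ will equal $V\bft-u\bfn$. The angle $\vp$ is determined by
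\begin{equation}\label{Pphi}
P=\big(\lambda-\kappa\,e^{-M-\kappa/\cos\vp}\big)\sin\vp .
\end{equation}
Since $\beta>0$, we can fix $0<\delta<\frac14\cos\theta_0$ so that (\ref{Pphi}) defines a smooth function $\vp=\Phi(P,M)$ on $[-\delta,\delta]^2$, with $\Phi(0,M)=0$, $\Phi_P>0$ and $|\Phi|\le\pi/6$. Set
\[
F=\frac{\kappa e^{-M}G(\vp)}{\cos\vp},\qquad \alpha=\frac{\Phi_P}{\cos\vp},\qquad
H=\frac{VF}{u}+\frac{\kappa\,\Phi_M}{\Phi_P\cos\vp}.
\]
The functions $F,\alpha$ are smooth and positive functions of $(P,M)$, with
\begin{equation}\label{Fa}
F(0,M)=\kappa\lambda e^{-M},\qquad \alpha(0,M)=\big(\lambda-\kappa e^{-\kappa-M}\big)^{-1}.
\end{equation}
The system to be solved on $[0,1]\times\R$ is
\begin{equation}\label{sys}
\left\{\begin{aligned}
P_s&=-\br\,F/u, & P(1,\xi)&=0,\\
VM_s&=M_\xi-\kappa\br/\cos\vp,\qquad & M(1,\xi)&=0,\\
u_s&=-\alpha\,(P_\xi+\br H), & u(0,\xi)&=\sin\theta_0+\cos\theta_0\tan\vp(0,\xi),\\
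V_s&=u_s\sin\vp, & V(0,\xi)&=\cos\theta_0/\cos\vp(0,\xi).
\end{aligned}\right.
\end{equation}
It arises formally from the necessary conditions for optimality. We shall not need this derivation, because Section~4 proves directly that a solution yields an equilibrium.

\begin{proposition}\label{p:sys}
For $\ve$ small, (\ref{sys}) has a solution almost everywhere, such that $P,M$ are Lipschitz in $(s,\xi)$ and $u,V$ are Lipschitz in $s$, all with constant $C$. Moreover,
\begin{equation}\label{bounds}
\begin{gathered}
c\le u\le C,\qquad |V-\cos\theta_0|\le C\br,\qquad M\ge0,\qquad |M_s|\le C\ve,\\
c\,\br\le-\vp_s\le C\br .
\end{gathered}
\end{equation}
\end{proposition}

{\bf Proof.} {\bf 1.} We discretize the variable $\xi$. Fix $0<h\le\ve$ and an integer $N$, and set $r_j=\br(jh)+h$ for $|j|\le N$. By convention $M_{-N-1}=0$, and every quantity with index $N+1$ equals the one with index $N$. Then
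\[
\sigma_j\doteq\frac{r_{j+1}-r_j}{h}\in[-\Lambda,\sigma^*],\qquad h\le r_j\le2\ve,\qquad
\frac1{1+\Lambda}\le\frac{r_{j+1}}{r_j}\le1+\Lambda .
\]
For $\tau\in[0,1]$ and $|j|\le N$, consider the ODEs
\begin{equation}\label{disc}
\begin{aligned}
P_j'&=-\frac{\tau r_jF_j}{u_j}, &\qquad V_jM_j'&=\frac{M_j-M_{j-1}}h-\frac{\tau\kappa r_j}{\cos\vp_j},\\
\frac{u_j'}{\alpha_j}&=\frac{P_j-P_{j+1}}h-\tau r_jH_j, & V_j'&=u_j'\sin\vp_j,
\end{aligned}
\end{equation}
with the boundary conditions in (\ref{sys}).

Write $\|g\|=\max\{\|g\|_\infty,\|g'\|_\infty\}$. Let $\U$ be the bounded open set of all families $(P_j,M_j,u_j,V_j)$ of $C^1$ functions on $[0,1]$ such that
\begin{equation}\label{U}
\|P_j\|,\ \|M_j\|,\ \|V_j-\cos\theta_0\|<\delta,\qquad \|u_j\|<R,\qquad u_j>\frac{f(1)}2,\qquad u_j>\uu_j .
\end{equation}
Here $R=2C_1+5$, where $C_1=2+2\Lambda\max(\alpha F)/f(1)$. The barrier is
\begin{equation}\label{barrier}
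\uu_j(s)=\sin\theta_0-r_j+\int_0^s\beta\alpha_j\,\big(f'+Ar_j\zeta'\big)\,ds'.
\end{equation}
The smooth function $\zeta$, with $\zeta(0)=0$, and the large constant $A$ will be chosen in step~4. We require $A^2\ve\le1$, and the constants in our estimates will not depend on $A$.

In steps 2--4 we consider a solution of (\ref{disc}) in $\overline\U$, and prove that all inequalities in (\ref{U}) are strict.

\medskip
{\bf 2.} The first equation gives $P_j\ge0$ and $\|P_j\|=O(r_j)$. Hence $0\le\vp_j\le Cr_j$ and $\|V_j-\cos\theta_0\|=O(r_j)$. The second equation, integrated backward from $s=1$, gives $M_j\ge0$ by induction on $j$.

The derivative $n_j=M_j'$ satisfies $n_j(1)=O(\ve)$ and
\[
V_jn_j'+V_j'n_j=\frac{n_j-n_{j-1}}h+O(\ve).
\]
Suppose that the maximum of $e^s|n_j(s)|$ over all $j,s$ is attained with $s<1$ and, say, $n_j(s)>0$. At this point $n_j'\le-n_j$ and $n_j\ge n_{j-1}$. Therefore $(V_j-|V_j'|)\,n_j\le C\ve$, where $V_j-|V_j'|\ge\frac12\cos\theta_0$. We conclude that $\|M_j\|=O(\ve)$. For small $\ve$, the first three inequalities in (\ref{U}) are thus strict.

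By (\ref{disc}), the differences $P_{j+1}-P_j$ and $M_{j+1}-M_j$ are $O(h)$. The same then holds for the differences of $\vp_j$, $F_j$, $\alpha_j$ and $u_j(0)$. Differentiating the third equation and inserting the first, we obtain
\begin{equation}\label{ueq}
\Big(\frac{u_j'}{\beta\alpha_j}\Big)'=\frac{\tau\sigma_jF_j}{\beta u_j}+\tau c_jr_j\,\frac{u_j-u_{j+1}}h+O(r_j),\qquad u_j'(1)=O(r_j).
\end{equation}
Here $c_j=r_{j+1}F_{j+1}/(\beta r_ju_ju_{j+1})$ lies between two positive constants $c_-$ and $c_+$.

\medskip
{\bf 3.} We bound $u_j'$ by doubling the space variable, as in Kruzhkov's method \cite{Kr}. Let $v_j=u_j-u_j(0)$. Since $\alpha_j'=O(\ve)$, for small $\ve$ the equation (\ref{ueq}) implies
\begin{equation}\label{veq}
\big|v_j''-k_j\,(v_j-v_{j+1})\big|\le C_1,\qquad v_j(0)=0,\qquad |v_j'(1)|<1,
\end{equation}
for some functions $k_j\ge0$. Set $m(t)=(C_1+1)(2t-t^2/2)$. Suppose that
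\[
v_j(s)-v_j(s')-m(s-s'),\qquad |j|\le N,\quad 0\le s'\le s\le1,
\]
has a positive maximum. At the maximum point $s'<s$. Also $s<1$, because $m'>1$ on $[0,1]$. Hence $v_j''(s)\le-(C_1+1)$, and (\ref{veq}) forces $v_{j+1}(s)>v_j(s)$. In particular $j<N$. If $s'>0$, then $v_j''(s')\ge C_1+1$ and $v_{j+1}(s')<v_j(s')$. If $s'=0$, both of these values vanish. In either case the expression increases when $j$ is replaced by $j+1$, a contradiction.

The same argument applies to $-v_j$. Therefore $|u_j'|\le2C_1+2$. Since $u_j(0)\le2$, we have $\|u_j\|<R$.

\medskip
{\bf 4.} We now prove the lower bounds on $u_j$. Take $\zeta=\psi+\delta_1s^2(1-s)\ge0$. By Lemma~\ref{l:f}, for a small fixed $\delta_1>0$ we have $\zeta'(1)=-\delta_1$ and
\begin{equation}\label{zeta}
\zeta''+\frac a{f^2}\,\zeta+c_-\sigma^*\zeta\ \ge\ c_-\sigma^*\psi+\delta_1(2-6s)\ \ge\ c\qquad\hbox{on }[0,1].
\end{equation}
Since $M_j\ge0$ and $P_j=O(r_j)$, from (\ref{Fa}) it follows that $\beta\alpha_j\le1+Cr_j$ and $F_j/\beta\le K+Cr_j$. Moreover $\beta\alpha_j=1+O(\ve)$ and $f'\le0$. Thus (\ref{barrier}) yields
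\begin{equation}\label{bprop}
\uu_j\ge f+Ar_j\zeta-Cr_j,\qquad\quad \frac{\uu_j-\uu_{j+1}}h=-A\sigma_j\zeta+O(1).
\end{equation}
In particular, $u_j\ge\uu_j>f(1)/2$.

Suppose that $u_j(s)=\uu_j(s)$ for some $j$ and $s$. We cannot have $s=0$, because $u_j(0)\ge\sin\theta_0$. If $A$ is large we cannot have $s=1$ either, because $(u_j-\uu_j)'(1)\ge(cA-C)r_j>0$. So $u_j-\uu_j$ has an interior minimum at $s$. There the left hand side of (\ref{ueq}) is at least
\[
\Big(\frac{\uu_j'}{\beta\alpha_j}\Big)'=\frac af+Ar_j\zeta''.
\]
To estimate the right hand side, set $\varsigma=\sigma^*-\tau\sigma_j\ge0$. At the contact point $u_j-u_{j+1}\le\uu_j-\uu_{j+1}$. Using (\ref{bprop}), $a=K\sigma^*$ and $A^2\ve\le1$, we find
\begin{align*}
\frac{\tau\sigma_jF_j}{\beta u_j}&\le\frac a{u_j}+Cr_j-c\varsigma\ \le\ \frac af-Ar_j\frac{a\zeta}{f^2}+Cr_j-c\varsigma,\\
\tau c_jr_j\frac{u_j-u_{j+1}}h&\le-Ar_j\,c_-\sigma^*\zeta+CA\ve\varsigma+Cr_j .
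\end{align*}
By (\ref{zeta}), these inequalities give $cAr_j\le Cr_j-(c-CA\ve)\varsigma$. This is impossible if we first fix $A$ large and then take $\ve$ small. Hence $u_j>\uu_j$.

\medskip
{\bf 5.} We use the following consequence of the Leray--Schauder degree \cite{De}. Let $\U$ be a bounded open subset of a Banach space, and let $(\tau,X)\mapsto T_\tau X$ be continuous on $[0,1]\times\overline\U$, with relatively compact range. Assume that $T_0$ is constant with value in $\U$, and that no $T_\tau$ has a fixed point on $\partial\U$. Then $T_1$ has a fixed point in $\U$.

Given $X=(P_j,M_j,u_j,V_j)\in\overline\U$, define $T_\tau X=(\tilde P_j,\tilde M_j,\tilde u_j,\tilde V_j)$ by solving the four equations (\ref{disc}) in order, as linear equations with coefficients evaluated at $X$. In the third equation we use the new difference $\tilde P_j-\tilde P_{j+1}$, and in the fourth the new derivative $\tilde u_j'$. In the fourth equation and in the boundary conditions at $s=0$ we use the angle $\Phi(\tilde P_j,M_j)$. This angle is defined, since $\tilde P_j=O(\ve)$.

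The map is continuous, its range is bounded in $C^2$, and its fixed points solve (\ref{disc}). For $\tau=0$ it has the constant value $(0,0,\sin\theta_0,\cos\theta_0)$. This value lies in $\U$: the corresponding barrier is $f+Ar_j\zeta-r_j$, with $f\le\sin\theta_0-cs$ and $\zeta\le Cs$. By steps 2--4, the system (\ref{disc}) with $\tau=1$ has a solution in $\U$.

\medskip
{\bf 6.} Let $h\to0$ and $Nh\to\infty$, regarding the solutions as piecewise constant functions of $\xi$. By step~2, along a subsequence $P$ and $M$ converge locally uniformly to Lipschitz functions. We can assume that $u$, $V$, all derivatives in $s$, and the difference quotients of $P,M$ in $\xi$ converge weakly$^*$.

The first equation gives $P_j''=O(r_j)$. Hence, for each $\xi$, the derivatives $P_s(\cdot,\xi)$ converge uniformly. If $\br(\xi)>0$, the first equation then shows that $u(\cdot,\xi)$ converges uniformly, and the fourth shows the same for $V(\cdot,\xi)$. If $\br(\xi)=0$, then $V(\cdot,\xi)\to\cos\theta_0$, and all terms containing $1/u$ tend to zero. Thus we can pass to the limit in every term, and obtain (\ref{sys}) and the first line of (\ref{bounds}).

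Finally, $\Phi_M=O(P)=O(\br)$. Hence $\vp_s=-\br\,\Phi_PF/u+O(\ve\br)$, which gives the last bound.
\qed

\section{Global optimality of the stems}

Take any solution with the properties in Proposition~\ref{p:sys}, and denote its angle by $\vp^*$. Extend it to $s>1$ by setting $P=M=\vp^*=0$ and keeping $u,V$ constant in $s$. Define
\[
\gamma^*(s,\xi)=(\xi\cos\theta_0,-\xi\sin\theta_0)+\int_0^s\bft(\vp^*(s',\xi))\,ds'.
\]
Since $0\le\vp^*\le C\ve<\pi/2-\theta_0$, the restriction $\gamma^*_\xi$ of $\gamma^*(\cdot,\xi)$ to $[0,1]$ is a stem.

\begin{lemma}\label{l:fol}
The map $\gamma^*$ is bi-Lipschitz from $[0,\infty[\,\times\R$ onto $\HH$, with constant $C$. The leaves of the stems $\gamma_\xi^*$ have a density $\rho^*$, whose optical depth $M^*$ satisfies $M^*\circ\gamma^*=M$.
\end{lemma}

{\bf Proof.} Let $D=\partial_\xi-V\partial_s$. By (\ref{sys}) and the definition of $H$, for $s<1$ we have
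\begin{equation}\label{Dphi}
DM=\frac{\kappa\br}{\cos\vp^*},\qquad D\vp^*=\Phi_P\,(P_\xi+\br H)=-u_s\cos\vp^*.
\end{equation}
We claim that
\begin{equation}\label{gxi}
\gamma^*_{,\xi}\doteq\partial_\xi\gamma^*=V\bft-u\bfn .
\end{equation}
At $s=0$ this follows from the boundary conditions. Since $\bfn=\bft\sin\vp^*+\bft^\perp\cos\vp^*$, the derivative in $s$ of the right hand side is $(V\vp^*_s-u_s\cos\vp^*)\bft^\perp=\vp^*_\xi\,\bft^\perp$. This proves the claim.

Because $z_s=\cos\vp^*\ge1/2$, the map $(s,\xi)\mapsto(z,\xi)$ is bi-Lipschitz onto $\{z\ge\xi\cos\theta_0\}$. By (\ref{gxi}), $D$ is the derivative in $\xi$ at fixed $z$, and $Dw=-u\in[-C,-c]$. As $\xi$ decreases from $z/\cos\theta_0$ to $-\infty$, the point $(z,w)$ thus runs up the whole ray, starting from the ground. The first assertion follows.

The Jacobian of $\gamma^*$ has absolute value $u\cos\vp^*$. Hence $\rho^*=\kappa\br/(u\cos\vp^*)$ for $s<1$, and $\rho^*=0$ for $s>1$. As a function on $\HH$, $M$ satisfies $M_w=-DM/u=-\rho^*$ and vanishes for $y>1$. So it is the optical depth.
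\qed

We write $(s^*,\xi^*)$ for the inverse of $\gamma^*$, and regard $\vp^*$ and $P$ also as Lipschitz functions on $\HH$. Let $I^*=e^{-M^*}$. For any stem $\gamma$, with root $\xi$ and angle $\vp$, set
\[
\vartheta(s)=\vp(s)-\vp^*(\gamma(s)),\qquad \E=\E(\gamma)=\int_0^1\vartheta^2\,ds .
\]
The curves $\gamma^*_\xi$ are trajectories of the Lipschitz vector field $\bft(\vp^*)$. By Gronwall's lemma and Lemma~\ref{l:fol},
\begin{equation}\label{close}
|\gamma(s)-\gamma^*_\xi(s)|+|\xi^*(\gamma(s))-\xi|+|s^*(\gamma(s))-s|\le C\sqrt\E .
\end{equation}

We use these curves as a field of extremals, in the sense of Weierstrass. Define
\[
L(\bfx,\vp)=\lambda-I^*(\bfx)G(\vp),\qquad
\bfq(\bfx)=\big(L\,\bft+L_\vp\,\bft^\perp\big)\Big|_{\vp=\vp^*(\bfx)},\qquad
W(\bfx,\vp)=L(\bfx,\vp)-\bfq(\bfx)\cdot\bft(\vp).
\]
Note that $\bfq=O(\ve)$. At $\vp=\vp^*$ we have $W=W_\vp=0$. On a fixed neighborhood of $\vp=0$ we have $W_{\vp\vp}=-I^*G''+\bfq\cdot\bft\ge\beta/2$. Outside this neighborhood, (\ref{Gquad}) gives $W\ge c-C\ve$. Hence, for small $\ve$,
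\begin{equation}\label{W}
W(\bfx,\vp)\ge c\,(\vp-\vp^*(\bfx))^2\qquad\hbox{for all }\vp\in[-\theta_0,\pi-\theta_0].
\end{equation}

\begin{proposition}\label{p:opt}
Every stem $\gamma$ with root $\xi$ satisfies
\begin{equation}\label{gap}
\S(\gamma^*_\xi;I^*)-\S(\gamma;I^*)\ \ge\ \int_0^1W(\gamma,\vp)\,ds-C\ve\,\E(\gamma).
\end{equation}
In particular, for small $\ve$ the stems $\gamma^*_\xi$ form a competitive equilibrium.
\end{proposition}

{\bf Proof.} {\bf 1.} In this step $L$ and $L_\vp$ are evaluated at $(\gamma^*,\vp^*)$. Let $\Psi(s,\xi)=\int_s^\infty L\,ds'$. By (\ref{bounds}),
\begin{equation}\label{Psi}
0\le\Psi\le C\ve\,(1-s)_+^2 .
\end{equation}
We claim that, as a function on $\HH$, $\Psi$ has gradient $-\bfq$. Clearly $\nabla\Psi\cdot\bft=-L=-\bfq\cdot\bft$. The identity
\[
G\sin\vp+G'\cos\vp=\kappa e^{-\kappa/\cos\vp}\sin\vp
\]
and (\ref{Pphi}) give $\bfq\cdot\bfn=L\sin\vp^*+L_\vp\cos\vp^*=P$. Since $D\Psi=-u\Psi_w$, it remains to show that $\Psi_\xi+VL-uP=0$. This holds for $s\ge1$.

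For $s<1$, (\ref{Dphi}) gives $DL=\br F-u_sL_\vp\cos\vp^*$. Therefore
\[
\partial_s\big(\Psi_\xi+VL-uP\big)=-DL+u_s(L\sin\vp^*-P)+\br F=0 .
\]
This proves the claim almost everywhere. Since $\Psi$ is Lipschitz and $\bfq$ is continuous, $\Psi\in C^1(\HH)$ and the claim holds everywhere.

\medskip
{\bf 2.} For any stem $\gamma$, the chain rule now gives
\[
\lambda-\S(\gamma;I^*)=\int_0^1L(\gamma,\vp)\,ds=\Psi(\gamma(0))-\Psi(\gamma(1))+\int_0^1W(\gamma,\vp)\,ds .
\]
Here $\Psi(\gamma(0))=\lambda-\S(\gamma^*_\xi;I^*)$. By (\ref{close}) and (\ref{Psi}), $\Psi(\gamma(1))\le C\ve\E$. This proves (\ref{gap}). By (\ref{W}), its right hand side is at least $(c-C\ve)\E\ge0$.
\qed

\section{Uniqueness of the equilibrium}

Let $\Pi$ be any competitive equilibrium with root density $\br$. In this section $\rho$, $M$ and $I$ denote its leaf density, optical depth and light intensity. We set
\[
d=M-M^*,\qquad \omega(\xi)=e^{-\ve|\xi|},\qquad \Omega(\bfx)=\omega(\xi^*(\bfx))\,G(\vp^*(\bfx)).
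\]
Then $d\ge-C\ve$, and $d=0$ for $y>1$. Since $G'(\vp^*)=O(\ve)$, we have $|\nabla\Omega|\le C\ve\,\Omega$. No bound on $\rho$ is known, and the stems of $\Pi$ may fold back across the rays. Nevertheless their shade is controlled by $\E$.

\begin{lemma}\label{l:shade}
One has $\displaystyle\int_\HH\Omega\,\min\{d^2,1\}\,d\bfx\le C\int\omega(\xi)\,\E(\gamma)\,d\Pi$.
\end{lemma}

{\bf Proof.} {\bf 1.} Fix a stem $\gamma=(z(\cdot),w(\cdot))$ with root $\xi$. Let $B$ be the set of $s$ such that $z(s)\le z(s')$ for some $s'<s$. The running maximum of $z$ has derivative $0$ a.e.\ on $B$, and $\cos\vp$ a.e.\ outside $B$. Hence
\[
\int_B\cos\vp\,ds=z(1)-\max z\le0 .
\]
The set $\{|\vp|>\pi/3\}$ has measure at most $C\E$, so the same is true of $B$. Call $s$ \emph{good} if $s\notin B$ and $|\vp(s)|\le\pi/3$, and \emph{bad} otherwise. The bad set has measure at most $C\E$, and $z(\cdot)$ is one-to-one on the good set.

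Define $m_\gamma(\bfx)=\kappa/\cos\vp(s)$ if the half line $\{\bfx+t\bfn:t>0\}$ contains a point $\gamma(s)$ with $s$ good. Otherwise set $m_\gamma(\bfx)=0$. By the area formula, almost everywhere
\[
d=\int\big(m_\gamma-m_{\gamma^*_\xi}\big)\,d\Pi+M^{\rm bad},
\]
where $M^{\rm bad}$ is the optical depth of the leaves at bad values of $s$.

\medskip
{\bf 2.} Let $Z(\xi)$ be the $z$-coordinate of the tip of $\gamma^*_\xi$. By (\ref{gxi}), $Z$ is increasing and bi-Lipschitz. Let $J_\gamma$ be the interval centered at $\xi$ with radius $C\sqrt{\E}$, where $C$ is large. Consider a point $\bfx=(z,w)\in\HH$ such that neither $\xi^*(\bfx)$ nor $Z^{-1}(z)$ lies in $J_\gamma$. Recall (\ref{close}), and that $\xi^*$ decreases in the direction $\bfn$.

If $\xi^*(\bfx)<\xi$ or $z>Z(\xi)$, both $m_\gamma$ and $m_{\gamma^*_\xi}$ vanish at $\bfx$. Otherwise both stems meet the ray above $\bfx$, at points within distance $C\sqrt\E$ of each other. Outside a set of $z$ of measure $C\E$, the stem $\gamma$ does so at a good value $s$. In that case $|m_\gamma-m_{\gamma^*_\xi}|\le C(|\vartheta(s)|+\sqrt\E)$. On the strip $0\le y\le1$ we thus have
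\[
|m_\gamma-m_{\gamma^*_\xi}|\le C\,{\bf 1}_{J_\gamma}(\xi^*(\bfx))+C\,{\bf 1}_{J_\gamma}(Z^{-1}(z))+g_\gamma+\tilde g_\gamma,
\]
with $\|g_\gamma\|_{{\bf L}^1}+\|\tilde g_\gamma\|^2_{{\bf L}^2}\le C\E$.

\medskip
{\bf 3.} The square $Q_n=\{n\le x\le n+1,\ 0\le y\le1\}$ can only be shaded by stems with $|\xi-n|\le C$. Let $\Pi_n$ be the restriction of $\Pi$ to these stems, and let $\E_n=\int\E\,d\Pi_n$. The mass of $\Pi_n$ is bounded. On $Q_n$, the function $M^{\rm bad}+\int g_\gamma\,d\Pi_n$ has ${\bf L}^1$ norm at most $C\E_n$, while $\int\tilde g_\gamma\,d\Pi_n$ has squared ${\bf L}^2$ norm at most $C\E_n$.

For the remaining terms, set $\mathcal N(t)=\Pi_n\{\gamma:t\in J_\gamma\}$. If $J_\gamma$ meets $J_{\gamma'}$ and $|J_{\gamma'}|\le|J_\gamma|$, the two roots are within distance $|J_\gamma|$. Since $\br$ is bounded,
\[
\int\mathcal N^2\,dt=\iint|J_\gamma\cap J_{\gamma'}|\,d\Pi_n\,d\Pi_n\le C\int|J_\gamma|^2\,d\Pi_n\le C\E_n .
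\]
By a bi-Lipschitz change of variables, $\mathcal N(\xi^*(\bfx))$ and $\mathcal N(Z^{-1}(z))$ have squared norm at most $C\E_n$ in ${\bf L}^2(Q_n)$. Using $\min\{(p+q)^2,1\}\le2|p|+4q^2$, we conclude that $\int_{Q_n}\min\{d^2,1\}\le C\E_n$. Multiplying by $\omega(n)$ and summing over $n\in\mathbb Z$ proves the lemma.
\qed

{\bf Proof of Theorem~\ref{t:1}.} {\bf 1.} Existence follows from Propositions \ref{p:sys} and \ref{p:opt}. Properties (i)--(iii) follow from (\ref{bounds}) and Lemma~\ref{l:fol}. For the inequality in (iii), integrate the first identity in (\ref{Dphi}) along a ray.

\medskip
{\bf 2.} Toward uniqueness, set $\Delta=I^*-I=I(e^d-1)$ and $k=e^d-1-d$. Then
\[
Ik=I^*-I+I\ln(I/I^*)=I^*\big(1-(1+d)e^{-d}\big).
\]
Since $I,I^*\le1$ and $d\ge-1$, these two expressions give $\frac12\Delta^2\le Ik\le C\min\{d^2,1\}$.

On almost every ray, $d$ and $I$ are absolutely continuous, with $d_w=\rho^*-\rho$ and $I_w=\rho I$. We integrate by parts along the rays. The boundary term on the ground is nonpositive, and $k=0$ for $y>1$. By Lemma~\ref{l:shade},
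\begin{equation}\label{mono}
\begin{aligned}
\int_\HH\Omega\,\Delta\,(\rho^*-\rho)\,d\bfx&=\int_\HH\Omega I\,k_w\,d\bfx\ \le\ -\int_\HH(\Omega\rho+\Omega_w)\,Ik\,d\bfx\\
&\le-\frac12\int_\HH\Omega\,\Delta^2\rho\,d\bfx+C\ve\int\omega\,\E\,d\Pi .
\end{aligned}
\end{equation}
All these integrals are finite, because $\Omega$ decays exponentially along the strip $0\le y\le1$.

\medskip
{\bf 3.} For $\Pi$-almost every stem we have $\S(\gamma;I)\ge\S(\gamma^*_\xi;I)$. Together with (\ref{gap}), this gives
\[
\int_0^1W\,ds-C\ve\E\ \le\ \S(\gamma^*_\xi;\Delta)-\S(\gamma;\Delta).
\]
Multiply by $\omega(\xi)$ and integrate with respect to $\Pi$. The first term on the right becomes $\kappa^{-1}\int\Omega\Delta\rho^*\,d\bfx$. Applying (\ref{mono}), and writing the integrals against $\rho$ as integrals along the stems, we obtain
\begin{equation}\label{main}
\int\!\!\int_0^1\Big\{\omega W+\tfrac12\Omega\Delta^2-\Delta\big(\Omega-\omega G(\vp)\big)\Big\}\,ds\,d\Pi\ \le\ C\ve\int\omega\,\E\,d\Pi .
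\end{equation}
Here $\omega=\omega(\xi)$, and functions on $\HH$ are evaluated at $\gamma(s)$.

By (\ref{close}), $\Omega=\omega\,(G(\vp^*)+O(\ve\sqrt\E))$. Moreover,
\[
W=I^*\big(G(\vp^*)-G(\vp)\big)+\bfq\cdot\big(\bft(\vp^*)-\bft(\vp)\big)=G(\vp^*)-G(\vp)+O(\ve|\vartheta|).
\]
The integrand in (\ref{main}) is therefore $\omega$ times
\[
(1-\Delta)\,W+\tfrac12G(\vp^*)\,\Delta^2+O(\ve)\,|\Delta|\,\big(|\vartheta|+\sqrt\E\big).
\]
The first two terms add up to at least $c(\vartheta^2+\Delta^2)$. For $\Delta\le1/2$ this follows from (\ref{W}). For $1/2<\Delta\le1$ it holds because $W\ge0$ and $\vartheta$ is bounded. Hence (\ref{main}) yields $(c-C\ve)\int\omega\,\E\,d\Pi\le0$. For small $\ve$, it follows that $\E=0$ for $\Pi$-almost every stem. By (\ref{close}) this means $\gamma=\gamma^*_\xi$, and uniqueness is proved.

\medskip
{\bf 4.} It remains to prove (iv). For constant density, uniqueness implies that the equilibrium is invariant under translations. Let $\xi_n\to+\infty$, and translate the solution of (\ref{sys}) by $\xi_n$. As in step~6 of Proposition~\ref{p:sys}, a subsequence converges to a solution with density $\rho_0$, which satisfies the same bounds. By Section~4 this limit gives an equilibrium, and hence the unique one. If $\rho_0=0$, the limit shape is $\theta\equiv\theta_0$, by (ii).
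\qed

\section{Edges above the critical slope}

We now prove Theorem~\ref{t:2}. A first variation gives an inequality for each stem near the edge. We average it over many scales of $\xi$, and compare the result with the area available to the leaves.

\medskip
{\bf Proof of Theorem~\ref{t:2}.} {\bf 1.} Let $\Pi$ be an equilibrium. If the conclusion fails, there are stems $\gamma_n$ whose roots tend to $0$ and whose payoffs tend to $\lambda$. By (\ref{Gquad}) and $G\ge\lambda|\cos\vp|$,
\[
\lambda-IG(\vp)\ge c\,\vp^2+\lambda(1-I)|\cos\vp| .
\]
Along this sequence we therefore have
\begin{equation}\label{conv}
\vp\to0\ \hbox{ and }\ I(\gamma)\to1\ \hbox{ in measure},\qquad \gamma(s)\to(s,0)\ \hbox{ uniformly}.
\end{equation}
Fix $0<t<1/2$. For large $n$, the stem $\gamma_n$ lies in $\{w<t\}$ and meets every ray with $t\le z\le1-t$. Since $I$ is nondecreasing in $w$,
\[
\int_t^{1-t}\big(1-I(z,t)\big)\,dz\le\int_0^1\big(1-I(\gamma_n)\big)|\cos\vp_n|\,ds\to0 .
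\]
Hence $\rho=0$ a.e.\ on the open set $\Sigma=\{0<z<1,\ w>0\}$.

The straight stem with root $\xi>0$ and angle $\vp=\sqrt\xi$ lies in $\Sigma$, except for a length $O(\sqrt\xi)$. Its payoff tends to $\lambda$ as $\xi\to0+$. It follows that (\ref{conv}) holds for all optimal stems, uniformly as their roots tend to $0+$.

\medskip
{\bf 2.} The density $\rho$ is integrable on almost every ray. At $\mu$-almost every point, the derivative $I_w$ thus exists and equals $\rho I>0$. Consequently $\Pi$-almost every stem is optimal, avoids $\Sigma$, and satisfies $I_w=\rho I>0$ at $\gamma(s)$ for a.e.~$s$. We consider only such stems.

For these stems, $\vp\ge0$ a.e. Otherwise, replace $\vp$ by $|\vp|$, which is still admissible. This leaves $z(s)$ and $G(\vp(s))$ unchanged. It strictly increases $w(s)$ for all $s>s_0$, where $s_0$ is the essential infimum of $\{\vp<0\}$. Since $I_w>0$, and $G>0$ on $\{\vp<0\}$, the payoff would strictly increase.

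\medskip
{\bf 3.} Let $\eta$ be Lipschitz and nondecreasing, with $\eta(0)=0$. We claim that
\begin{equation}\label{var}
\int_0^1\eta\,\rho\,I\,G(\vp)\,ds\ \le\ \int_0^1\big(\lambda-\kappa Ie^{-\kappa/|\cos\vp|}\big)\,\eta'\,w'\,ds ,
\end{equation}
where $\rho$ and $I$ are evaluated at $\gamma(s)$.

For $t>0$ consider the curve $\gamma+t\eta\bfn$. Its height is nondecreasing. Since $w'=\sin\vp\ge0$, its speed is $v_t=1+t\eta'w'+O(t^2)\ge1$. The whole curve collects the amount
\[
\int_0^1I(\gamma+t\eta\bfn)\,|\cos\vp|\,\big(1-e^{-\kappa v_t/|\cos\vp|}\big)\,ds .
\]
Cutting off its excess length $\int(v_t-1)\,ds$ at the tip produces a stem, and costs at most $\lambda$ per unit length. The optimality of $\gamma$ thus implies
\[
\int_0^1\big(I(\gamma+t\eta\bfn)-I(\gamma)\big)G\,ds+\int_0^1I(\gamma)|\cos\vp|\Big(e^{-\frac{\kappa}{|\cos\vp|}}-e^{-\frac{\kappa v_t}{|\cos\vp|}}\Big)ds\le\lambda\int_0^1(v_t-1)\,ds .
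\]
Divide by $t$ and let $t\to0$. Fatou's lemma in the first integral, and dominated convergence in the other two, give (\ref{var}).

\medskip
{\bf 4.} Since $K\sigma>a$, we can fix $l<1$ such that $K\sigma>a_l\doteq a/l^2$. On $[0,l]$ define
\[
f_l(s)=f(s/l),\qquad \psi_l(s)=\psi(s/l),\qquad \chi=\frac{a_l\psi_l}{f_l},
\]
and extend $\chi$ by zero. By Lemma~\ref{l:f}, $\psi_l''=-\chi/f_l$ and $(\psi_lf_l'-\psi_l'f_l)'=2\chi$. Hence
\[
\psi_l'(0)\sin\theta_0=2\int\chi .
\]

Let the root $\xi>0$ be small. By (\ref{conv}) we have $0<z(l)<1$, and so $w(l)\le0$ because the stem avoids $\Sigma$. Since $w$ is nondecreasing, $-\xi\le w\le0$ on $[0,l]$. In (\ref{var}) choose
\[
\eta'=\frac{\beta\,\psi_l'}{\lambda-\kappa Ie^{-\kappa/|\cos\vp|}}\quad\hbox{on }[0,l],\qquad\quad\eta'=0\quad\hbox{on }[l,1].
\]
The denominator is at least $\beta$. By (\ref{conv}), $\eta\to\psi_l$ uniformly on $[0,l]$ as $\xi\to0+$. The right hand side of (\ref{var}) equals $\beta\int_0^l\psi_l'w'\,ds$. Integrating by parts, with $w(0)=-\xi\sin\theta_0$, we obtain
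\begin{equation}\label{one}
\int_0^l\Big\{\frac{\chi}{f_l}\,\frac{|w|}{\xi}+\frac{\eta IG}{\beta}\,\frac{\rho}{\xi}\Big\}\,ds\ \le\ 2\int\chi .
\end{equation}

\medskip
{\bf 5.} For large $N$, let $\langle\cdot\rangle$ denote the average with respect to the probability measure $(N\xi\br(\xi))^{-1}d\Pi$, on the stems with $e^{-2N}<\xi<e^{-N}$. Set
\[
X=\frac{|w(s)|+e^{-2N}}{\xi},\qquad Y=\frac{\rho(\gamma(s))}{\kappa\sigma\xi}.
\]
Since $\langle e^{-2N}/\xi\rangle\le1/N$, the inequality (\ref{one}) gives
\begin{equation}\label{two}
\Big\langle\int_0^l\Big\{\frac\chi{f_l}\,X+\frac{\kappa\sigma}\beta\,\eta IG\,Y\Big\}\,ds\Big\rangle\ \le\ 2\int\chi+O(1/N).
\end{equation}
On the other hand, $\br(\xi)\ge\sigma\xi$ and $d\mu=\rho\,dz\,dw$. By the definition of $\mu$,
\begin{equation}\label{three}
\Big\langle\int_0^l\frac{\chi(z(s))}{XY}\,ds\Big\rangle\ \le\ \frac1N\int_{\{-e^{-N}\le w\le0\}}\frac{\chi(z)}{|w|+e^{-2N}}\,\frac{d\mu}{\rho}\ \le\ \frac{\ln(1+e^N)}N\int\chi .
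\end{equation}
Add (\ref{two}) and (\ref{three}), and apply the inequality of arithmetic and geometric means to the three integrands. The factors $X$ and $Y$ cancel, and we find
\[
\limsup_{N\to\infty}\ \Big\langle\int_0^l\Big(\frac{\kappa\sigma}\beta\,\frac{\chi(s)\,\chi(z(s))}{f_l(s)}\,\eta IG\Big)^{1/3}ds\Big\rangle\ \le\ \int\chi .
\]
The integrand is bounded. By (\ref{conv}) it converges in measure to $(K\sigma/a_l)^{1/3}\chi(s)$, uniformly over the stems. Since $\int\chi>0$, we conclude that $K\sigma\le a_l$. This contradicts the choice of $l$.
\qed

\section{Concluding remarks}

One can say which part of the conjecture fails when $b<b^*$. Suppose that an equilibrium with density (\ref{ramp}) satisfies (C1). Each stem is then shaded only by stems rooted to its left, and $\cos\vp\ge\sin\theta_0$. Along the stem with root $\xi$, the optical depth is thus a.e.\ at most $(\kappa/\sin\theta_0)\int_0^\xi\br$. So the edge stems are almost fully lit, as expected in \cite{BGRR}. By Theorem~\ref{t:2}, however, $\int(\theta-\theta_0)^2ds$ stays bounded away from zero as $\xi\to0+$. These plants keep their light only by giving up the best orientation.

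In the regime of Theorem~\ref{t:1}, every stem has $\theta^*<\pi/2$ and leans away from the sun. The phototropism sought in \cite{BGRR} therefore does not arise from a small, gently varying density of roots, even when mixed strategies are allowed.

Several questions are not answered here. Theorem~\ref{t:2} restricts all equilibria above the critical slope, but we have not proved that one exists there, or decided whether its stems must cross. Theorem~\ref{t:1} needs a small density, like the equilibrium theorems of \cite{BGRR}. Thus the case where $b\ge b^*$ and $\rho_0\ell$ is large is not covered. Finally, it would be interesting to find the corresponding threshold when the length and thickness of the stems are also optimized.

\end{document}
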